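\documentclass[10pt,oneside]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assume}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Existence, uniqueness and multiplicity of Nash equilibria for multiplicative relative performance criteria in complete markets}
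\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ investors in a complete semimartingale market, each of whom measures terminal wealth against the geometric average of the others' wealths raised to a weight $\lambda_i\in[0,1]$. We prove that a Nash equilibrium exists for every initial wealth vector if the martingale density has enough moments and the marginal utilities satisfy power bounds at zero and infinity with exponents above $\lambda_i/(N-1+\lambda_i)$. Existence can fail at these exponents. For weights not all equal to one and relative risk aversions in prescribed compact intervals above the same exponents, we give finitely many inequalities that are necessary and sufficient for uniqueness to hold for all such utilities, all complete markets and all initial wealths. For even $N$, a common weight $\lambda\in(0,1)$ and a common interval $[r,R]$, they reduce to $R-r\leq(2-\frac2N)(1+\frac{1-\lambda}{\lambda}r)$. Beyond this bound, suitable utilities and initial wealths produce at least three equilibria in a Black--Scholes market.
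\end{abstract}

\section{Introduction}

This paper concerns a game between $N\geq2$ investors who trade in one complete market up to a time $T$. Player $i$ has an initial wealth $x_0^i>0$, a utility function $U_i$ and a competition weight $\lambda_i\in[0,1]$, and solves
\begin{equation}\label{eq:game}
\sup_{X^i\in\cX(x_0^i)}\Ex\left[U_i\left(\frac{X^i}{L^i}\right)\right],\qquad L^i=\Big(\prod_{j\neq i}X^j\Big)^{\frac{\lambda_i}{N-1}},
\end{equation}
where $\cX(x)$ is the set of terminal wealths attainable from $x$. We ask when the game has a Nash equilibrium and when it has only one.

For utilities of constant relative risk aversion (CRRA) in log-normal markets, the game was solved explicitly by Lacker and Zariphopoulou \cite{LZ}. Consumption was added in \cite{LS}, and the mean field game with random coefficients was treated in \cite{FZ}. Basak and Makarov \cite{BM} found multiplicity and non-existence in a related two-player game whose objectives are locally convex. When the benchmark is subtracted from wealth, general utilities have been treated in \cite{ET,BG,SZ}.

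The closest work is that of Tanana \cite{T}, whose model and logarithmic formulation we adopt. Put $\kappa_i=\lambda_i/(N-1+\lambda_i)$. It is assumed in \cite{T} that each $U_i$ is $C^2$ with relative risk aversion uniformly above $\kappa_i$, that some player has $\lambda_i<1$ or bounded relative risk aversion, and that the martingale density has all moments. The main result, \cite[Theorem~3.7]{T}, identifies the equilibria with the solutions of $h(D)=\ln x_0$ for an explicit map $h:\R^N\to\R^N$. This equation is shown there to be uniquely solvable when the utilities are sufficiently close to CRRA, and when the risk aversions are bounded and the weights are sufficiently small. We know of no later work that goes beyond these two perturbative cases for general utilities.

Our first result, Theorem~\ref{thm:existence} together with Proposition~\ref{prop:one}, shows that under the assumptions of \cite{T} an equilibrium always exists. In fact, the pointwise bound on risk aversion can be replaced by a growth condition on $U_i'$ at zero and infinity, the utilities need only be $C^1$, and moments up to an explicit finite order suffice. In this generality the first-order conditions may have several solutions in a given state, so $h$ need not be defined. Existence can fail if the strict inequality in the growth condition becomes an equality (Example~\ref{ex:none}).

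Our second result, Theorem~\ref{thm:criterion}, determines which bounds on risk aversion guarantee uniqueness. Fix weights that are not all equal to one, and intervals $[r_i,R_i]\subset(\kappa_i,\infty)$ with $r_i<R_i$ for the relative risk aversions. If a finite list of determinants is non-negative, every such game has at most one equilibrium, in any complete market. Otherwise, some such game has at least three equilibria for an open set of initial wealths. For two players the criterion is
$$\lambda_1\lambda_2(R_1-1)^+(R_2-1)^+\leq r_1r_2.$$
For a common weight $\lambda\in(0,1)$ and a common interval $[r,R]$, we compute it for every $N$. When $N$ is even it reads
\begin{equation}\label{eq:even}
R-r\leq\Big(2-\frac2N\Big)\Big(1+\frac{1-\lambda}{\lambda}\,r\Big),
\end{equation}
and this bound is sharp already among Black--Scholes markets. The criterion concerns a class of games: a particular game may have a unique equilibrium even when it fails.

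Several of our tools are classical. Existence rests on an a priori bound for the Lagrange multipliers, which we combine with the Brouwer degree and with the multidimensional Fatou lemma of Schmeidler \cite{Sch} and Artstein \cite{A}. Counting equilibria by the sign of a Jacobian goes back to Dierker \cite{D}; see \cite{RS} for a recent use in a risk-sharing game. Testing determinants at the vertices of a box is familiar from the theory of interval matrices \cite{Rohn}. The source of multiplicity here is that each row of the Jacobian of $h$ is an average under a different measure, and these $N$ measures can be made almost mutually singular.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:existence} proves existence, and Section~\ref{sec:h} presents the results on uniqueness and multiplicity. Appendix~\ref{app:foc} derives the first-order conditions, Appendix~\ref{app:linear} studies their linearization, and Appendix~\ref{app:proofs} completes the proofs for Section~\ref{sec:h}.

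\section{Model}\label{sec:model}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions, with $\mathcal F=\mathcal F_T$. The traded assets are a bond of constant price and finitely many stocks with semimartingale prices. For $x>0$, let $\cX(x)$ be the set of terminal values of non-negative self-financing wealth processes started at $x$.

\begin{assume}\label{ass:market}
There is exactly one probability measure $\Q\sim\PP$ under which all non-negative self-financing wealth processes are local martingales.
\end{assume}

We write $Z=d\Q/d\PP$ and $z=\ln Z$. Only two standard properties of the market will be used (see \cite{DS} and \cite[Section~2]{T}). Every $g\in\cX(x)$ satisfies $\Ex^\Q[g]\leq x$, and every random variable $g\geq0$ with $\Ex^\Q[g]=x$ belongs to $\cX(x)$.

\begin{assume}\label{ass:utility}
For each $i\in\cN=\{1,\dots,N\}$, the function $U_i:(0,\infty)\to\R$ is $C^1$, increasing and strictly concave, with $U_i'(0+)=\infty$ and $U_i'(\infty)=0$.
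\end{assume}

Both assumptions are in force throughout. We set $U_i(0)=U_i(0+)$ and assign the expectation $-\infty$ to a random variable whose negative part is not integrable. For $U\in C^2$, the relative risk aversion is $RRA[U](x)=-xU''(x)/U'(x)$.

Given $x_0\in(0,\infty)^N$, a profile $(X^1,\dots,X^N)$ is \emph{admissible} if $X^i\in\cX(x_0^i)$ and $X^i>0$ for all $i$. As in \cite{T}, it is a \emph{Nash equilibrium} if each $X^i$ attains the supremum in \eqref{eq:game}, with the other wealths held fixed, and this supremum is finite. Profiles that agree almost surely are identified.

We shall use the constants
$$\mu_i=\frac{\lambda_i}{N-1},\qquad \kappa_i=\frac{\mu_i}{1+\mu_i}\in\Big[0,\frac1N\Big],\qquad \theta=\sum_{i\in\cN}\kappa_i\in[0,1].$$
Note that $\theta=1$ exactly when all weights equal one. Logarithms and exponentials of vectors are taken coordinatewise, $\one=(1,\dots,1)$, and $\norm{\cdot}$ is the maximum norm.

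\section{Existence of Nash equilibria}\label{sec:existence}

We start from the first-order conditions. The following lemma is \cite[Theorem~3.1]{T} with the integrability condition in primal form.

\begin{lem}\label{lem:foc}
An admissible profile is a Nash equilibrium if and only if there is $D\in\R^N$ such that, for all $i\in\cN$,
$$U_i'(X^i/L^i)=e^{D^i}ZL^i,\qquad \Ex^\Q[X^i]=x_0^i,\qquad \Ex[U_i^+(X^i/L^i)]<\infty.$$
\end{lem}

\begin{proof}
See Appendix~\ref{app:foc}.
\end{proof}

For $y\in\R^N$, put
\begin{equation}\label{eq:sw}
s(y)=\sum_jy^j,\qquad w^i(y)=y^i-\kappa_is(y),\qquad\text{so that}\qquad \sum_iw^i(y)=(1-\theta)s(y).
\end{equation}
Define $\varphi_i:\R\to\R$ and $G:\R^N\to\R^N$ by
\begin{equation}\label{eq:G}
\varphi_i(w)=-\ln U_i'\big(e^{(1+\mu_i)w}\big)-\mu_iw,\qquad G^i(y)=-\varphi_i(w^i(y))-\kappa_is(y).
\end{equation}
This is the map $G$ of \cite{T}. If $Y=\ln X$, then $\ln(X^i/L^i)=(1+\mu_i)w^i(Y)$ and $\ln L^i=\kappa_is(Y)-\mu_iw^i(Y)$. Hence the two equations in Lemma~\ref{lem:foc} become
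\begin{equation}\label{eq:system}
G(Y)=D+z\one,\qquad \Ex^\Q[e^Y]=x_0.
\end{equation}

The case $\theta=1$ can be solved directly.

\begin{prop}\label{prop:one}
If $\lambda_i=1$ for all $i$, then $X^i=x_0^i/Z$ defines a Nash equilibrium. It is the only one if every function $x^{1/N}U_i'(x)$ is strictly decreasing, in particular if $RRA[U_i]>1/N$ for all $i$.
\end{prop}

\begin{proof}
For this profile both $X^i/L^i$ and $ZL^i$ are constant, so Lemma~\ref{lem:foc} applies. Under the additional hypothesis each $\varphi_i$ is strictly increasing. Any equilibrium satisfies $\varphi_i(w^i(Y))=-D^i-(z+s(Y)/N)$. Thus all $w^i(Y)$ are strictly decreasing functions of the one variable $z+s(Y)/N$. Their sum is zero, so this variable and all $w^i(Y)$ are constant. It follows that $Y^i+z$ is constant, and the budget equation determines its value.
\end{proof}

For $\theta<1$ we need a growth condition.

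\begin{assume}\label{ass:growth}
For each $i\in\cN$,
$$\liminf_{|y|\to\infty}\frac{-\ln U_i'(e^y)}{y}>\kappa_i.$$
\end{assume}

Equivalently, for some $r>\kappa_i$ we have $U_i'(x)\geq x^{-r}$ near zero and $U_i'(x)\leq x^{-r}$ near infinity. This holds if $\inf RRA[U_i]>\kappa_i$, but it places no restriction on $U_i$ on any compact interval. Since $(1+\mu_i)\kappa_i=\mu_i$, the assumption gives $\varepsilon\in(0,1]$ and $K\geq0$ such that, for all $i$,
\begin{equation}\label{eq:growth}
\varphi_i(w)\geq\varepsilon w-K\quad(w\geq0),\qquad \varphi_i(w)\leq\varepsilon w+K\quad(w\leq0).
\end{equation}

\begin{thm}\label{thm:existence}
Let $\theta<1$ and let Assumption~\ref{ass:growth} hold. With $\varepsilon$ as in \eqref{eq:growth}, suppose that
$$\Ex\big[Z^{m+1}+Z^{-m-1}\big]<\infty,\qquad\text{where}\quad m=\frac{2N}{\varepsilon^2(1-\theta)}.$$
Then a Nash equilibrium exists for every $x_0\in(0,\infty)^N$.
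\end{thm}

The moment condition makes $e^{m|z|}$ integrable under both $\PP$ and $\Q$. For the proof, let $G_t$, $t\in[0,1]$, be defined as in \eqref{eq:G} with $\varphi_i$ replaced by $\varphi_i^t(w)=t\varphi_i(w)+(1-t)w$. Then $G_0(y)=-y$ and $G_1=G$. The functions $\varphi_i^t$ satisfy \eqref{eq:growth} and are locally bounded, uniformly in $t$. In particular,
\begin{equation}\label{eq:invert}
\varphi_i^t(w)\leq c\ \Rightarrow\ w\leq\frac{K+c^+}{\varepsilon},\qquad\quad
\varphi_i^t(w)\geq-c\ \Rightarrow\ w\geq-\frac{K+c^+}{\varepsilon}.
\end{equation}
The next two lemmas are stated under the hypotheses of the theorem.

\begin{lem}\label{lem:pointwise}
If $G_t(y)=u$, then
\begin{equation}\label{eq:slower}
s(y)\geq-\frac{N\big(K+\max_i(u^i)^+\big)}{\varepsilon(1-\theta)},
\end{equation}
and both $|y^i|$ and $(1+\mu_i)|w^i(y)|$ are at most $m(K+\norm u)$.
\end{lem}

\begin{proof}
We have $\varphi_i^t(w^i)=-u^i-\kappa_is$. If $s\leq0$, then \eqref{eq:invert} gives $w^i\geq-(K+(u^i)^+)/\varepsilon$. Summing over $i$ and using \eqref{eq:sw} proves \eqref{eq:slower}. The case $s\geq0$ gives the symmetric upper bound. With $\alpha=K+\norm u$, we obtain
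$$\kappa_i|s|\leq\frac{\alpha}{\varepsilon(1-\theta)},\qquad |w^i|\leq\frac{\alpha+\kappa_i|s|}{\varepsilon}\leq\frac{2\alpha}{\varepsilon^2(1-\theta)}.$$
The remaining bounds follow because $\mu_i\leq1$ and $N\geq2$.
\end{proof}

\begin{lem}\label{lem:apriori}
Fix $x_0$. There is a constant $C$ with the following property. If $t\in[0,1]$, $D\in\R^N$, a random variable $\zeta$ with $|\zeta|\leq|z|$, and a random vector $Y$ satisfy
\begin{equation}\label{eq:approx}
G_t(Y)=D+\zeta\one,\qquad \Ex^\Q[e^Y]=x_0,
\end{equation}
then $\norm D\leq C$.
\end{lem}

\begin{proof}
Below, $C$ may change from line to line but does not depend on $(t,D,\zeta,Y)$. States are chosen outside the null set on which the first equation in \eqref{eq:approx} fails, and we write $w^i(\omega)$ for $w^i(Y(\omega))$. Put $\Xi=e^{m|z|}+\sum_je^{Y^j}$. Its $\Q$-expectation is a fixed finite number.

We first bound $D$ from above. Since $\Ex^\Q[e^{Y^i}]=x_0^i$, there is a state $\omega_i$ in which $e^{Y^i}\geq x_0^i\,\Xi/\Ex^\Q[\Xi]$. Set $z_i=|z(\omega_i)|$ and $\sigma_i=-s(Y(\omega_i))$. In this state $Y^i\geq mz_i-C$ and $s(Y)\leq NY^i+C$. Consequently,
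\begin{equation}\label{eq:own}
w^i(\omega_i)\geq mz_i+\kappa_i\sigma_i-C,\qquad w^i(\omega_i)\geq(1-N\kappa_i)Y^i(\omega_i)-C\geq-C.
\end{equation}
The second bound, \eqref{eq:growth} and local boundedness give $\varphi_i^t(w^i(\omega_i))\geq\varepsilon w^i(\omega_i)-C$. Using the first bound and $\varepsilon m\geq1$, we get
\begin{equation}\label{eq:Dupper}
D^i=-\varphi_i^t(w^i(\omega_i))+\kappa_i\sigma_i-\zeta(\omega_i)\leq C+(1-\varepsilon)\kappa_i\sigma_i\leq C+\kappa_i\sigma_i^+.
\end{equation}
Choose $j$ for which $\sigma_j$ is largest, and suppose that $\sigma_j>0$. By \eqref{eq:Dupper}, for every $i$,
$$\varphi_i^t(w^i(\omega_j))=-D^i-\zeta(\omega_j)+\kappa_i\sigma_j\geq-C-z_j,$$
so $w^i(\omega_j)\geq-C-z_j/\varepsilon$. We use this for $i\neq j$ and the first bound in \eqref{eq:own} for $i=j$:
$$-(1-\theta)\sigma_j=\sum_iw^i(\omega_j)\geq\Big(m-\frac{N-1}{\varepsilon}\Big)z_j-C\geq-C.$$
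Thus all $\sigma_i$ are bounded above, and \eqref{eq:Dupper} gives $D^i\leq C$ for all $i$.

Now choose $\omega_0$ with $\Xi(\omega_0)\leq\Ex^\Q[\Xi]$. In this state $|\zeta|\leq C$ and $Y^i\leq C$ for all $i$. The upper bound on $D$ and \eqref{eq:slower} give $s(Y(\omega_0))\geq-C$. Hence $\norm{Y(\omega_0)}\leq C$, and $D=G_t(Y(\omega_0))-\zeta(\omega_0)\one$ is bounded.
\end{proof}

We shall pass to the limit with the following form of Fatou's lemma, which allows atoms.

\begin{thm}[Artstein \cite{A}]\label{thm:artstein}
Let $(f_n)$ be a uniformly integrable sequence of $\R^N$-valued functions on a finite measure space such that $\lim_n\int f_n$ exists. Then there is an integrable $f$ such that $f(\omega)$ is a limit point of $(f_n(\omega))$ for almost every $\omega$, and $\int f=\lim_n\int f_n$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
\textbf{Step 1: Simple densities.} Suppose that $|\zeta|\leq|z|$ and that $\zeta$ takes finitely many values $c_1,\dots,c_n$, with $\Q$-probabilities $q_k>0$. Define a homotopy of self-maps of $\R^{N(n+1)}$ by
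$$\Psi_t(y_1,\dots,y_n,D)=\Big(\big(G_t(y_k)-D-c_k\one\big)_{k\leq n},\ \sum_kq_ke^{y_k}-x_0\Big).$$
Its zeros give solutions of \eqref{eq:approx}, so by Lemmas~\ref{lem:pointwise} and~\ref{lem:apriori} they lie in a ball independent of $t$. The map $\Psi_0$ has the single zero
$$D^i=\ln\big(\Ex^\Q[e^{-\zeta}]/x_0^i\big),\qquad y_k=-D-c_k\one.$$
This zero is non-degenerate, since a vector in the kernel of the derivative satisfies $\delta y_k=-\delta D$ and $x_0^i\,\delta D^i=0$. The Brouwer degree on a large ball is therefore $\pm1$ for every $t$, and $\Psi_1$ has a zero.

\textbf{Step 2: Passage to the limit.} Take simple random variables $\zeta_n\to z$ with $|\zeta_n|\leq|z|$, and corresponding solutions $(Y_n,D_n)$ of \eqref{eq:approx} with $t=1$. By the two lemmas, $\norm{Y_n}\leq C+m|z|$, and we may assume that $D_n\to D$. Apply Theorem~\ref{thm:artstein} to $e^{Y_n}$ under $\Q$. Since $(Y_n(\omega))$ is bounded for almost every $\omega$, we obtain $X=e^Y$ such that $\Ex^\Q[X]=x_0$ and $Y(\omega)$ is almost surely a limit point of $(Y_n(\omega))$. By continuity of $G$, the pair $(Y,D)$ solves \eqref{eq:system}. Finally, concavity of $U_i$ and Lemma~\ref{lem:pointwise} give
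$$U_i^+(X^i/L^i)\leq C\big(1+e^{(1+\mu_i)w^i(Y)}\big)\leq C'e^{m|z|}\in L^1(\PP).$$
By Lemma~\ref{lem:foc}, $X$ is a Nash equilibrium.
\end{proof}

\begin{exmp}\label{ex:none}
The strict inequality in Assumption~\ref{ass:growth} cannot be replaced by a weak one. Let $\lambda_1\neq\lambda_2$ be positive, and let $U_i'(x)=x^{-\kappa_i}$ for $i=1,2$. Then $\varphi_1=\varphi_2=0$, and \eqref{eq:system} requires
$$\frac{D^1+z}{\kappa_1}=-s(Y)=\frac{D^2+z}{\kappa_2}.$$
If $Z$ is not constant, there is no equilibrium for any $x_0$.
\end{exmp}

\section{Invertibility of $h$}\label{sec:h}

From now on $\theta<1$, unless stated otherwise. If $U_i\in C^2$, then
$$\varphi_i'(w)=(1+\mu_i)\big(RRA[U_i](e^{(1+\mu_i)w})-\kappa_i\big).$$
The linearization of $-G$ therefore leads to the system
\begin{equation}\label{eq:linear}
\rho_i(y^i-\kappa_is)+\kappa_is=d^i\quad(i\in\cN),\qquad s=\sum_jy^j,
\end{equation}
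with parameters $\rho\in(0,\infty)^N$ and $d\in\R^N$. Dividing by $\rho_i$ and summing, as in \cite[Appendix~B]{T}, gives its unique solution:
\begin{equation}\label{eq:solution}
s=\frac1{\Delta(\rho)}\sum_j\frac{d^j}{\rho_j},\qquad y^i=\kappa_is+\frac{d^i-\kappa_is}{\rho_i},\qquad \Delta(\rho)=1-\sum_j\kappa_j\Big(1-\frac1{\rho_j}\Big)>0.
\end{equation}
We write $y=M(\rho)d$. Since $M(\rho)$ is always invertible and $M(\one)$ is the identity, $\det M(\rho)>0$.

We recall the results of \cite{T} in this notation.

\begin{thm}[{\cite[Proposition~3.2, Theorem~3.7, Proposition~3.10]{T}}]\label{thm:T}
Suppose that each $U_i$ is $C^2$ with $\inf RRA[U_i]>\kappa_i$, and that $Z$ has finite moments of all real orders. Then $G$ is a $C^1$ diffeomorphism with Lipschitz inverse. Put
$$\cH(D)=\exp G^{-1}(D+z\one),\qquad h(D)=\ln\Ex^\Q[\cH(D)].$$
The Nash equilibria for $x_0$ are exactly the profiles $\cH(D)$ with $h(D)=\ln x_0$. The map $h$ is $C^1$, and
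\begin{equation}\label{eq:Jh}
-\partial_jh^i(D)=\Ex^{\Q_i}[M_{ij}(\rho)],\qquad\text{where}\quad \rho_k=\varphi_k'\big(w^k(\ln\cH(D))\big),\quad \frac{d\Q_i}{d\Q}=\frac{\cH^i(D)}{\Ex^\Q[\cH^i(D)]}.
\end{equation}
\end{thm}

\begin{prop}\label{prop:degree}
Under the hypotheses of Theorem~\ref{thm:T}, $h$ is proper and surjective. For $x_0$ in an open set of full Lebesgue measure, the number of equilibria is finite and odd. If $\det(-Jh(D))<0$ for some $D$, then there are at least three equilibria for all $x_0$ in a non-empty open set.
\end{prop}

\begin{proof}
If $\ell$ is a Lipschitz constant of $G^{-1}$, then $\norm{\ln\cH(D)-G^{-1}(D)}\leq\ell|z|$. Hence $h-G^{-1}$ is bounded, and $g=h\circ G$ differs from the identity by a bounded map. It follows that $g$ is proper and has degree one over every point, so $h$ is proper and surjective. By properness and Sard's theorem, the regular values of $g$ form an open set of full measure. Each of them has finitely many preimages, at which the signs of $\det Jg$ add up to one. Distinct preimages give distinct equilibria because $\cH$ is injective.

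Since $-JG$ has the form $M(\rho)^{-1}$, the sign of $\det Jg(y)$ is that of $\det(-Jh(G(y)))$. If this sign is negative somewhere, then $g(\{\det Jg<0\})$ is open and non-empty. Every regular value in this set has at least three preimages.
\end{proof}

\subsection{An exact criterion}

Fix numbers $\kappa_i<r_i<R_i<\infty$. Let $\cU$ be the class of $N$-tuples of $C^2$ utility functions with $r_i\leq RRA[U_i]\leq R_i$ for all $i$. In terms of $\varphi_i$, the constraint is $\varphi_i'\in[a_i,b_i]$, where
$$a_i=1+(1+\mu_i)(r_i-1)>0,\qquad b_i=1+(1+\mu_i)(R_i-1).$$
Conversely, smooth functions $\varphi_i$ with $\varphi_i'\in[a_i,b_i]$ define smooth utilities in $\cU$ through \eqref{eq:G}.

Let $\cB=\prod_i[a_i,b_i]$. For $N$ points $\rho^1,\dots,\rho^N\in\cB$, put
\begin{equation}\label{eq:D}
\cD(\rho^1,\dots,\rho^N)=\det\left(\Delta(\rho^i)\,\delta_{ij}+\frac{\kappa_i(\rho^i_i-1)}{\rho^i_j}\right)_{i,j\in\cN}.
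\end{equation}
By \eqref{eq:solution}, the $i$-th row of this matrix is the $i$-th row of $M(\rho^i)$ multiplied by $\rho_i^i\Delta(\rho^i)>0$. Our criterion is
\begin{equation}\tag{U}\label{U}
\cD(\rho^1,\dots,\rho^N)\geq0\quad\text{whenever $\rho^1,\dots,\rho^N$ are vertices of $\cB$.}
\end{equation}
It involves only the weights and the bounds $r_i,R_i$.

\begin{thm}\label{thm:criterion}
Let $\theta<1$ and $\kappa_i<r_i<R_i<\infty$ for all $i$.
\begin{enumerate}
\item[1)] Suppose that \eqref{U} holds. Then for all utilities in $\cU$, every complete market and every $x_0$, there is at most one Nash equilibrium. If $Z$ has finite moments of all real orders, then $h$ is a $C^1$ diffeomorphism and the equilibrium is $\cH(h^{-1}(\ln x_0))$.
\item[2)] Suppose that \eqref{U} fails. Then there are $C^\infty$ utilities in $\cU$ and a complete market with $N$ states in which there are at least three Nash equilibria for all $x_0$ in a non-empty open set.
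\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Explicit thresholds}

In several cases it is enough to test \eqref{U} by splitting the players into two groups. For $I\subseteq\cN$ and $\rho,\rho'\in\cB$, define
$$\Delta_I(\rho)=1-\sum_{i\in I}\kappa_i\Big(1-\frac1{\rho_i}\Big),\qquad \gamma_I(\rho,\rho')=\frac1{\Delta_I(\rho)}\sum_{i\in I}\frac{\kappa_i(\rho_i'-1)}{\rho_i},\qquad \Gamma_I=\max_{\rho\in\cB}\gamma_I(\rho,b),$$
where $b=(b_1,\dots,b_N)$.

\begin{prop}\label{prop:explicit}
Let $\theta<1$ and $\kappa_i<r_i<R_i<\infty$ for all $i$.
\begin{enumerate}
\item[1)] Condition \eqref{U} implies
\begin{equation}\tag{P}\label{P}
\Gamma_I\,\Gamma_{I^c}\leq1\quad\text{for all }I\subseteq\cN.
\end{equation}
The converse holds if $N=2$, if $r_i\geq1$ for all $i$, or if all the intervals $[r_i,R_i]$ coincide.
\item[2)] For $N=2$, condition \eqref{U} is equivalent to $\lambda_1\lambda_2(R_1-1)^+(R_2-1)^+\leq r_1r_2$.
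\item[3)] For every $N$, condition \eqref{U} holds if
\begin{equation}\label{eq:sufficient}
\sum_{i\in\cN}\frac{\kappa_i(R_i-1)^+}{r_i-\kappa_i}\leq1.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Inequality \eqref{eq:sufficient} covers both uniqueness results of \cite[Section~4]{T}. For fixed bounds it holds when the weights are small. It also holds whenever $R_i-r_i\leq1-1/N$ for all $i$, since then $R_i-1\leq r_i-\kappa_i$.

For a common interval there is a closed formula. With $k=\lfloor N/2\rfloor$ and $l=\lceil N/2\rceil$, put
$$R^*(N,\lambda,r)=1+\frac1\lambda\sqrt{\frac{\big[(N-1)r-(k-1)\lambda(r-1)\big]\big[(N-1)r-(l-1)\lambda(r-1)\big]}{kl}}.$$
For even $N$, the inequality $R\leq R^*(N,\lambda,r)$ is \eqref{eq:even}.

\begin{cor}\label{cor:threshold}
Let $\lambda\in(0,1]$ and $\lambda/(N-1+\lambda)<r<R<\infty$, and let $[r_i,R_i]=[r,R]$ for all $i$.
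\begin{enumerate}
\item[1)] If $R\leq R^*(N,\lambda,r)$, then there is at most one Nash equilibrium for all weights $\lambda_i\in[0,\lambda]$ (the case $\theta=1$ included), all utilities in $\cU$, every complete market and every $x_0$.
\item[2)] If $R>R^*(N,\lambda,r)$ and $\lambda_i=\lambda<1$ for all $i$, then \eqref{U} fails, so the conclusion of Theorem~\ref{thm:criterion}, part 2), holds.
\end{enumerate}
\end{cor}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For example, let $N$ be even and $r>1/N$. Since $R^*$ is continuous in $\lambda$, the bounds $r\leq RRA[U_i]\leq R$ guarantee uniqueness for \emph{all} weights if and only if $R-r\leq2-2/N$. For wider intervals, counterexamples exist with weights arbitrarily close to one, although by Proposition~\ref{prop:one} there are none when all weights equal one.

\subsection{The Black--Scholes market}

Consider one stock with $dS_t=S_t(\beta\,dt+\sigma\,dW_t)$, where $\beta$ and $\sigma>0$ are constants, in the augmented filtration of the Brownian motion $W$. Put $v=\beta^2T/\sigma^2$. For even $N$, restricting attention to these markets does not raise the threshold.

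\begin{prop}\label{prop:BS}
Let $N$ be even, and let $\lambda_i=\lambda\in(0,1)$ and $[r_i,R_i]=[r,R]$ for all $i$, where $r>\lambda/(N-1+\lambda)$. Suppose that \eqref{eq:even} fails. Then in every Black--Scholes market with sufficiently large $v$ there are $C^\infty$ utilities in $\cU$, depending on $v$, with at least three Nash equilibria for all $x_0$ in a non-empty open set.
\end{prop}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\appendix

\section{First-order conditions}\label{app:foc}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Fix a player $i$. Since $L^i\leq1+\sum_{j\neq i}X^j$, we have $\Ex^\Q[L^i]<\infty$. We drop the index $i$ and put $c=x_0/\Ex^\Q[L]$. The wealth $cL$ belongs to $\cX(x_0)$ and gives the finite expected utility $U(c)$.

Suppose that the three conditions hold. By concavity,
$$U(g/L)\leq U(X/L)+e^DZ(g-X),\qquad g\in\cX(x_0).$$
The choice $g=cL$ shows that the negative part of $U(X/L)$ is integrable. Taking expectations for arbitrary $g$ shows that $X$ is optimal, with finite value.

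Conversely, let $X$ be optimal with finite value, so that $U(X/L)$ is integrable. Then $\Ex^\Q[X]=x_0$, because otherwise a multiple of $X$ would do better. Let $\Omega_n$ be the event on which $X$ and $L$ lie in $[1/n,n]$. Let $\eta$ be bounded and zero outside $\Omega_n$, with $\Ex^\Q[\eta]=0$. Then $X+t\eta\in\cX(x_0)$ for small $|t|$, and differentiation at $t=0$ gives
$$\Ex^\Q\left[\eta\,\frac{U'(X/L)}{ZL}\right]=0.$$
Hence the positive random variable $U'(X/L)/(ZL)$ is almost surely constant on each $\Omega_n$, and therefore on $\Omega$.
\end{proof}

\section{The linearized system}\label{app:linear}

For fixed $d$, we write $y^i(\rho)$ and $s(\rho)$ for the solution \eqref{eq:solution}.

\begin{lem}\label{lem:vertices}
If \eqref{U} holds, then $\cD\geq0$ on $\cB^N$ and $\cD>0$ in its interior. If \eqref{U} fails, then there is $d\neq0$ such that each $y^i$ has a zero in the interior of $\cB$.
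\end{lem}

\begin{proof}
The $i$-th diagonal entry in \eqref{eq:D} equals $1-\sum_{j\neq i}\kappa_j(1-1/\rho^i_j)$. Thus $\cD$ is affine in each of the $N^2$ variables $\rho_i^i$ and $1/\rho_j^i$, $j\neq i$, separately. Its value at any point of $\cB^N$ is a convex combination of its values at the vertices, and all weights are positive at an interior point. Moreover, $\cD(\rho,\dots,\rho)>0$ because $\det M(\rho)>0$, so $\cD$ is positive at some vertex. This proves the first claim.

If \eqref{U} fails, then $\cD$ takes both signs in the interior of $\cB^N$, and so vanishes at an interior point. Take $d\neq0$ in the kernel of the corresponding matrix.
\end{proof}

\begin{lem}\label{lem:sign}
Let $d\neq0$ and $\cE\subseteq\cB$. Suppose that each $y^i$ takes a non-positive value and a non-negative value on $\cE$. Then $s$ takes both strictly positive and strictly negative values on $\cE$.
\end{lem}

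\begin{proof}
Otherwise, after replacing $d$ by $-d$ if necessary, $s\geq0$ on $\cE$. Put $p=\sup_\cE s<\infty$. At a point of $\cE$ where $y^i\leq0$, equation \eqref{eq:linear} gives $d^i\leq\kappa_i(1-\rho_i)s\leq\kappa_ip$. Hence, on $\cE$,
$$(1-\theta)s=\sum_j\frac{d^j-\kappa_js}{\rho_j}\leq(p-s)\sum_j\frac{\kappa_j}{a_j}.$$
Letting $s$ approach $p$ yields $p=0$. Then $y^i=d^i/\rho_i$ on $\cE$, which forces $d=0$, a contradiction.
\end{proof}

\begin{lem}\label{lem:key}
Assume \eqref{U}, and let $\cE\subseteq\cB$ be non-empty. Suppose that each $y^i$ either vanishes identically on $\cE$ or takes both strict signs on $\cE$. Then $d=0$.
\end{lem}

\begin{proof}
Suppose that $d\neq0$, and let $I$ be the set of indices for which $y^i$ takes both signs. It is non-empty because $M(\rho)$ is invertible. Let $M_I$, $\cB_I$ and $\cD_I$ be defined as $M$, $\cB$ and $\cD$, with index set $I$ and the same $\kappa_i,a_i,b_i$.

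On $\cE$ we have $s=\sum_{i\in I}y^i$, so $(y^i)_{i\in I}=M_I(\rho_I)d_I$. Each coordinate of $M_I(\cdot)d_I$ thus takes both signs on $\cB_I$, and so vanishes at an interior point of $\cB_I$. Since $d_I\neq0$, the function $\cD_I$ has an interior zero.

For $j\notin I$ we have $d^j=\kappa_j(1-\rho_j)s$ on $\cE$, and $s$ takes both signs there by Lemma~\ref{lem:sign}. Hence $\kappa_j=0$ or $1\in[a_j,b_j]$. In either case there is $c_j\in[a_j,b_j]$ with $\kappa_j(c_j-1)=0$. Set $\rho_j^i=c_j$ in \eqref{eq:D} for all $i\in\cN$ and $j\notin I$. Then every row with index $j\notin I$ has only its diagonal entry, and $\Delta(\rho^i)=\Delta_I(\rho^i)$. Therefore
$$\cD=\cD_I\prod_{j\notin I}\Delta(\rho^j),$$
and $\cD_I\geq0$ on its whole domain. Lemma~\ref{lem:vertices}, whose proof applies to the index set $I$, now excludes an interior zero of $\cD_I$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:two}
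Let $\rho^i=\rho'$ for $i\in I$ and $\rho^i=\rho$ for $i\in I^c$. Then $\cD(\rho^1,\dots,\rho^N)$ has the sign of
$$1-\gamma_I(\rho,\rho')\,\gamma_{I^c}(\rho',\rho).$$
\end{lem}

\begin{proof}
Put $\tau_i=1/\rho_i$, $\tau_i'=1/\rho_i'$, $u_i'=\kappa_i(\rho_i'-1)1_{\{i\in I\}}$ and $u_i=\kappa_i(\rho_i-1)1_{\{i\notin I\}}$. After its $i$-th row is divided by $\Delta(\rho^i)$, the matrix in \eqref{eq:D} becomes
$$Id+\frac{u'\tau'^{\top}}{\Delta(\rho')}+\frac{u\,\tau^{\top}}{\Delta(\rho)}.$$
The determinant of this rank-two perturbation of the identity is
$$\frac{(\Delta(\rho')+\tau'\cdot u')(\Delta(\rho)+\tau\cdot u)-(\tau\cdot u')(\tau'\cdot u)}{\Delta(\rho)\Delta(\rho')}.$$
The first two factors in the numerator equal $\Delta_{I^c}(\rho')>0$ and $\Delta_I(\rho)>0$. The other two equal $\Delta_I(\rho)\gamma_I(\rho,\rho')$ and $\Delta_{I^c}(\rho')\gamma_{I^c}(\rho',\rho)$.
\end{proof}

\begin{lem}\label{lem:extreme}
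Let $d\neq0$ be such that each $y^i$ has a zero in $\cB$. Let $s$ attain its maximum $p$ over $\cB$ at $\rho^+$ and its minimum $-q$ at $\rho^-$. Then $p,q>0$, and $d^i=\kappa_ic_i$ for some
\begin{equation}\label{eq:c}
c_i\in\{(1-\alpha)\sigma:\ \alpha\in[a_i,b_i],\ \sigma\in[-q,p]\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:extreme}
y^i(\rho^+)=\kappa_i\max_{\alpha\in[a_i,b_i]}\Big(p+\frac{c_i-p}{\alpha}\Big),\qquad
y^i(\rho^-)=\kappa_i\min_{\alpha\in[a_i,b_i]}\Big(-q+\frac{c_i+q}{\alpha}\Big).
\end{equation}
Finally, $c_i>p$ implies $c_i\leq(b_i-1)q$, and $c_i<-q$ implies $c_i\geq-(b_i-1)p$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:sign} gives $p,q>0$, and \eqref{eq:c} follows from \eqref{eq:linear} at a zero of $y^i$. For all $\rho\in\cB$,
$$\sum_i\Big(\kappa_ip+\frac{d^i-\kappa_ip}{\rho_i}\Big)-p=\Delta(\rho)\big(s(\rho)-p\big)\leq0,$$
with equality at $\rho^+$. Hence $\rho^+$ maximizes every summand, which is the first formula in \eqref{eq:extreme}. If $c_i=(1-\alpha)\sigma>p$, then $\sigma<0$ and $\alpha>1$, so $c_i\leq(b_i-1)q$. The remaining statements follow on replacing $d$ by $-d$.
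\end{proof}

\section{Proofs for Section~\ref{sec:h}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\textbf{Step 1: Uniqueness.} Assume \eqref{U}, and let $(Y,D)$ and $(Y',D')$ solve \eqref{eq:system} for the same $x_0$. By the mean value theorem, for each $\omega$ there is $\rho(\omega)\in\cB$ such that
$$\varphi_i(w^i(Y))-\varphi_i(w^i(Y'))=\rho_i(\omega)\,w^i(Y-Y'),\qquad i\in\cN.$$
Thus $Y-Y'=M(\rho(\omega))d$ almost surely, with $d=D'-D$. Since the budgets agree, each coordinate of $Y-Y'$ either vanishes almost surely or takes both signs with positive probability. Apply Lemma~\ref{lem:key} to the range of $\rho(\cdot)$ outside a suitable null set. It gives $D=D'$, and hence $Y=Y'$.

Suppose now that $Z$ has all moments. Then $h$ is injective by the above and surjective by Proposition~\ref{prop:degree}. If $Jh(D)d=0$, then by \eqref{eq:Jh} the $i$-th coordinate of $M(\rho)d$ has mean zero under $\Q_i\sim\PP$. Lemma~\ref{lem:key} again gives $d=0$. By the inverse function theorem, $h$ is a $C^1$ diffeomorphism.

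\textbf{Step 2: A reference point.} For the rest of the proof, suppose that $\cD(\rho^1,\dots,\rho^N)<0$ for some $\rho^1,\dots,\rho^N\in\cB$. We claim that there is an interior point $\rho^0$ of $\cB$ such that $A=M(\rho^0)\one$ has distinct coordinates $A_1,\dots,A_N$ and $w^j(A)\neq0$ for all $j$.

Put $\tau_j=1/\rho_j^0$ and $\Delta=\Delta(\rho^0)$. By \eqref{eq:solution},
$$\Delta\,w^j(A)=\tau_j\Big(\Delta-\kappa_j\sum_k\tau_k\Big),\qquad \Delta\,A_j=\kappa_j\sum_k\tau_k+\Delta\,w^j(A).$$
Hence $\Delta\,w^j(A)$ and $\Delta\,(A_i-A_j)$, $i\neq j$, are polynomials in $\tau$ with linear parts
$$(1-\theta)\tau_j\qquad\text{and}\qquad(\kappa_i-\kappa_j)\sum_k\tau_k+(1-\theta)(\tau_i-\tau_j).$$
As $\theta<1$, none of these polynomials is zero. They are therefore simultaneously non-zero on a dense set, which proves the claim.

\textbf{Step 3: The utilities.} Choose $\eta>0$ such that $\rho^0-\eta(\rho^k-\rho^0)\in\cB$ for all $k$. Choose $\psi\in C_c^\infty(\R)$ with $\psi(0)=0$, $\psi'(0)=1$ and $-\eta\leq\psi'\leq1$. For large $n$, define
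$$\varphi_j(w)=\rho_j^0w+\sum_{k\in\cN}(\rho_j^k-\rho_j^0)\,\psi\big(w-nA_kw^j(A)\big).$$
By Step 2, the translates of $\psi$ in this sum have disjoint supports when $n$ is large. Then $\varphi_j'\in[a_j,b_j]$, so we obtain smooth utilities in $\cU$. At the points $y_k=nA_kA$ we have $\varphi_j(w^j(y_k))=\rho_j^0w^j(y_k)$, and therefore
$$G(y_k)=-nA_k\one,\qquad \varphi_j'(w^j(y_k))=\rho_j^k.$$

\textbf{Step 4: The market.} Let $\Omega=\cN$, and let $\Q(\{k\})$ be proportional to $\exp(-nA_k^2/2)$. Put $Z(k)=\exp(c-nA_k)$, with $c$ chosen so that $\Ex^\Q[1/Z]=1$, and let $d\PP=Z^{-1}d\Q$. The filtration is trivial before $T$ and reveals the state at $T$. Stock $k$ costs $\Q(\{k\})$ before $T$ and pays $1_{\{k\}}$ at $T$. Then $\Q$ is the unique martingale measure.

For $D=-c\one$ we have $\ln\cH(D)(k)=y_k$. Hence $\Q_i(\{k\})$ is proportional to $\exp(-n(A_k-A_i)^2/2)$, and $\Q_i(\{i\})\to1$ as $n\to\infty$. By \eqref{eq:Jh}, the $i$-th row of $-Jh(D)$ converges to the $i$-th row of $M(\rho^i)$. Thus $\det(-Jh(D))<0$ for large $n$, and Proposition~\ref{prop:degree} completes the proof.
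\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
\textbf{Step 1: Two groups.} The quantity $\gamma_I(\rho,\rho')$ depends only on the coordinates in $I$, and $\gamma_{I^c}(\rho',\rho)$ only on those in $I^c$. They can therefore be made equal to $\Gamma_I$ and $\Gamma_{I^c}$ simultaneously. By Lemmas~\ref{lem:vertices} and~\ref{lem:two}, \eqref{U} implies \eqref{P}.

Next, $\gamma_I>-1$, because $\Delta_I(\rho)(1+\gamma_I(\rho,\rho'))=1-\sum_I\kappa_i+\sum_I\kappa_i\rho_i'/\rho_i>0$. Suppose that $\rho,\rho'$ are interior points with $\gamma_I(\rho,\rho')\gamma_{I^c}(\rho',\rho)\geq1$. Both factors are then positive. Since $\rho_i,\rho_i'<b_i$, they are strictly smaller than $\Gamma_I$ and $\Gamma_{I^c}$, and \eqref{P} fails. Thus \eqref{P} implies
\begin{equation}\label{eq:twopositive}
\cD(\rho^1,\dots,\rho^N)>0\quad\text{if the $\rho^i$ are interior and take at most two different values.}
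\end{equation}
For $N=2$ this gives \eqref{U} by continuity. In that case, writing $\rho_i=(1+\mu_i)(t-\kappa_i)$ with $t\in[r_i,R_i]$, we find $\gamma_{\{i\}}(\rho,b)=\lambda_i(R_i-1)/t$. Hence $\Gamma_{\{i\}}^+=\lambda_i(R_i-1)^+/r_i$. Since $\Gamma_{\{i\}}>-1$, part 2) follows.

\textbf{Step 2: A smaller box.} In Steps 2--4, suppose that \eqref{U} fails, and take $d$ from Lemma~\ref{lem:vertices}. For small $\delta>0$, each $y^i$ has a zero in the box associated with the intervals $[r_i+\delta,R_i-\delta]$. Apply Lemma~\ref{lem:extreme} to this smaller box. From now on $r_i,R_i,a_i,b_i$ denote its parameters. The points $\rho^\pm$ are interior to the original box. The hypotheses on the intervals in part 1) are preserved, and \eqref{eq:sufficient}, if it held, is now strict.

\textbf{Step 3: Proof of the converse in 1).} In both remaining cases we claim that
\begin{equation}\label{eq:crange}
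-(b_i-1)p\leq c_i\leq(b_i-1)q,\qquad i\in\cN.
\end{equation}
If all $r_i\geq1$, then all $a_i\geq1$, and this follows from \eqref{eq:c}.

Suppose instead that all intervals equal $[r,R]$ with $r<1$. Since $\sum_j\kappa_j(c_j-p)/\rho_j^+=(1-\theta)p>0$, some $c_j$ exceeds $p$. By Lemma~\ref{lem:extreme}, $p<(b_j-1)q=(1+\mu_j)(R-1)q$. Hence $R>1$, and
$$(1-r)p<(1-a_j)(R-1)q<(R-1)q.$$
Multiplying by $1+\mu_i$ gives $(1-a_i)p<(b_i-1)q$ for every $i$. Symmetrically, $(1-a_i)q<(b_i-1)p$. Together with \eqref{eq:c}, these inequalities prove \eqref{eq:crange}.

Taking $\alpha=b_i$ in \eqref{eq:extreme} and using \eqref{eq:crange}, we obtain $y^i(\rho^+)\geq0\geq y^i(\rho^-)$. So, for each $i$, some convex combination of the $i$-th rows of $M(\rho^+)$ and $M(\rho^-)$ annihilates $d$. The matrix formed by these combinations is singular. By multilinearity, its determinant is a convex combination of determinants in which each row is taken from $M(\rho^+)$ or from $M(\rho^-)$. Under \eqref{P} all of these are positive, by \eqref{eq:twopositive}. Hence \eqref{P} fails for the original box.

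\textbf{Step 4: Proof of 3).} Write $y^i(\rho^+)-y^i(\rho^-)=\kappa_if_i$, where
$$f_i=p+q+\frac{c_i-p}{\rho_i^+}-\frac{c_i+q}{\rho_i^-}.$$
If $-q\leq c_i\leq p$, then $f_i\leq(p+q)(1-1/b_i)$. If $c_i>p$, then $c_i\leq(b_i-1)q$, and
$$f_i\leq p+q+\frac{c_i-p}{a_i}-\frac{c_i+q}{b_i}\leq\frac{(a_i-1)p+(b_i-1)q}{a_i},$$
because the middle expression increases with $c_i$. The case $c_i<-q$ is symmetric. In all cases $f_i\leq(p+q)(b_i-1)^+/a_i$. Summing over $i$ gives
$$p+q=\sum_i\kappa_if_i\leq(p+q)\sum_i\frac{\kappa_i(R_i-1)^+}{r_i-\kappa_i},$$
which contradicts the strict form of \eqref{eq:sufficient}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If all weights equal one, part 1) follows from Proposition~\ref{prop:one}. Otherwise \eqref{U} is equivalent to \eqref{P}. If $R\leq1$, then $\Gamma_I\in(-1,0]$ and \eqref{P} holds. So assume $R>1$, and put $\kappa=\lambda/(N-1+\lambda)$. For $1\leq n\leq N-1$, let
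$$g_n=\frac{n\kappa(R-1)}{r(1-n\kappa)+(n-1)\kappa}=\frac{n\lambda(R-1)}{(N-1)r-(n-1)\lambda(r-1)}>0.$$

We claim that $\Gamma_I\leq g_n$ when $|I|=n$, with equality if all $\lambda_i=\lambda$. The function
$$f(t)=\frac{(t-1)g_n+R-1}{t-\kappa}$$
has the form $g_n+c/(t-\kappa)$, and $f(r)=g_n/(n\kappa)>g_n$. Hence $0<f(t)\leq f(r)$ for $t\geq r$. Write $\rho_i=(1+\mu_i)(t_i-\kappa_i)$ with $t_i\in[r,R]$. Since $\kappa_i\leq\kappa$,
$$\Delta_I(\rho)\big(g_n-\gamma_I(\rho,b)\big)=g_n-\sum_{i\in I}\kappa_i\,\frac{t_i-\kappa}{t_i-\kappa_i}\,f(t_i)\geq g_n-n\kappa f(r)=0.$$
Equality holds if $\kappa_i=\kappa$ and $t_i=r$ for all $i\in I$. This proves the claim.

With $\alpha=(r-\kappa)/\kappa>0$, we have $(R-1)/g_n=\alpha/n+1-r$. Therefore
$$\frac{(R-1)^2}{g_ng_{N-n}}=(1-r)^2+\frac{\alpha\big(\alpha+N(1-r)\big)}{n(N-n)}.$$
Here $\kappa(\alpha+N(1-r))=r(1-N\kappa)+(N-1)\kappa>0$, so $g_ng_{N-n}$ is largest for $n=k$. Finally, $g_kg_l\leq1$ is equivalent to $R\leq R^*(N,\lambda,r)$. Both parts now follow from Proposition~\ref{prop:explicit} and Theorem~\ref{thm:criterion}.
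\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BS}]
All $\kappa_i$ equal some $\kappa$, and all $[a_i,b_i]$ equal some $[a,b]$. For $y=M(\rho)\one$, formula \eqref{eq:solution} gives
\begin{equation}\label{eq:slopes}
1-\kappa s(y)=\frac{1-\theta}{\Delta(\rho)},\qquad w^i(y)=\frac{1-\theta}{\rho_i\Delta(\rho)},\qquad 1-y^i=\frac{(1-\theta)(1-1/\rho_i)}{\Delta(\rho)}.
\end{equation}

\textbf{Step 1: Choice of parameters.} We construct $\rho^0,\rho^1,\dots,\rho^N\in\cB$ and distinct numbers $A_1,\dots,A_N$ such that
\begin{equation}\label{eq:BSpar}
\cD(\rho^1,\dots,\rho^N)<0,\qquad [M(\rho^i)\one]_i=[M(\rho^0)\one]_i=A_i\quad(i\in\cN).
\end{equation}
Shrink $[r,R]$ slightly at both ends, so that \eqref{eq:even} still fails, and let $[a',b']\subset(a,b)$ be the corresponding interval. Then $b'>1$. Split the players into two halves. Let $\rho^i$ equal $b'$ on the half that contains $i$, and $a'$ on the other half. Both factors $\gamma$ in Lemma~\ref{lem:two} equal the number $g_{N/2}>1$ of the preceding proof, computed for the smaller interval. Hence $\cD<0$.

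The numbers $A_i=[M(\rho^i)\one]_i$ have a common value $A^*$, given by
$$\frac{1-A^*}{1-\theta}=\frac{1-1/b'}{1-\theta+\frac\theta2(1/a'+1/b')}.$$
The function $t\mapsto(1-1/t)/(1-\theta+\theta/t)$ is below this value at $t=a'$ and above it at $t=b'$. By \eqref{eq:slopes}, $M(t\one)\one=A^*\one$ for some $t\in(a',b')$. For any $A$ near $A^*\one$, the point with coordinates $\rho_i^0=(1-\kappa s(A))/w^i(A)$ is near $t\one$. It thus lies in $\cB$, and it satisfies $M(\rho^0)\one=A$ by \eqref{eq:linear}.

By \eqref{eq:slopes}, $[M(\rho^i)\one]_i$ is strictly monotone in $\rho_i^i$ near $b'$. A small change of the entries $\rho_i^i$ therefore makes the $A_i$ distinct and keeps $\cD<0$. This gives \eqref{eq:BSpar}.

\textbf{Step 2: The utilities.} Let $V_i=[vA_i-v^{3/4},\,vA_i+v^{3/4}]$. For large $v$ these intervals are far apart. Choose a smooth map $\rho:\R\to\cB$ that equals $\rho^i$ on $V_i$ and equals $\rho^0$ at distance at least one from $\bigcup_iV_i$. Put
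$$Y(x)=\int_0^xM(\rho(u))\one\,du.$$
By \eqref{eq:slopes}, the derivative of $x\mapsto w^j(Y(x))$ is bounded below by a positive constant. We may therefore define smooth functions $\varphi_j$ on $\R$ by
$$\varphi_j\big(w^j(Y(x))\big)=x-\kappa s(Y(x)).$$
Differentiating and using \eqref{eq:slopes} gives $\varphi_j'(w^j(Y(x)))=\rho_j(x)$. So the corresponding utilities belong to $\cU$, and $G(Y(x))=-x\one$.

\textbf{Step 3: Concentration.} Under $\Q$, the variable $\xi=v/2-\ln Z$ is normal with mean zero and variance $v$. For $D=-(v/2)\one$ we have $\ln\cH(D)=Y(\xi)$. Under $\Q_i$, the density of $\xi$ is therefore proportional to
$$\exp\Big(E_i(x)-\frac{(x-vA_i)^2}{2v}\Big),\qquad E_i(x)=\int_{vA_i}^x\big([M(\rho(u))\one]_i-A_i\big)\,du.$$
Let $\delta=\frac12\min_{i\neq j}|A_i-A_j|$. By \eqref{eq:BSpar}, the integrand vanishes on $V_i$ and wherever $\rho=\rho^0$, and it is bounded uniformly in $v$. Hence, for large $v$ and a constant $C$ independent of $v$,
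$$E_i=0\ \text{ on }V_i,\qquad |E_i(x)|\leq C\ \text{ if }|x-vA_i|\leq\delta v,\qquad |E_i|\leq Cv^{3/4}\ \text{ on }\R.$$
The Gaussian tail bound gives
$$\Q_i(\xi\notin V_i)\leq\frac{2e^{C-\sqrt v/2}+2e^{Cv^{3/4}-\delta^2v/2}}{1-2e^{-\sqrt v/2}}\longrightarrow0\qquad(v\to\infty).$$
By \eqref{eq:Jh}, the $i$-th row of $-Jh(D)$ converges to the $i$-th row of $M(\rho^i)$. Thus $\det(-Jh(D))<0$ for large $v$, and Proposition~\ref{prop:degree} applies.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{A} Z.~Artstein. A note on Fatou's lemma in several dimensions. \emph{J. Math. Econom.} 6 (1979), 277--282.

\bibitem{BM} S.~Basak and D.~Makarov. Strategic asset allocation in money management. \emph{J. Finance} 69 (2014), 179--217.

\bibitem{BG} N.~B\"auerle and T.~G\"oll. Nash equilibria for relative investors via no-arbitrage arguments. \emph{Math. Methods Oper. Res.} 97 (2023). arXiv:2111.02310.

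\bibitem{DS} F.~Delbaen and W.~Schachermayer. The fundamental theorem of asset pricing for unbounded stochastic processes. \emph{Math. Ann.} 312 (1998), 215--250.

\bibitem{D} E.~Dierker. Two remarks on the number of equilibria of an economy. \emph{Econometrica} 40 (1972), 951--953.

\bibitem{ET} G.-E.~Espinosa and N.~Touzi. Optimal investment under relative performance concerns. \emph{Math. Finance} 25 (2015), 221--257.

\bibitem{FZ} G.~Fu and C.~Zhou. Mean field portfolio games. \emph{Finance Stoch.} 27 (2023). arXiv:2106.06185.

\bibitem{LS} D.~Lacker and A.~Soret. Many-player games of optimal consumption and investment under relative performance criteria. \emph{Math. Financ. Econ.} 14 (2020). arXiv:1905.11782.

\bibitem{LZ} D.~Lacker and T.~Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29 (2019), 1003--1038.

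\bibitem{RS} \emph{Multiplicity and uniqueness of Nash equilibria in strategic risk sharing}. Preprint, arXiv:2612.43874.

\bibitem{Rohn} J.~Rohn. Systems of linear interval equations. \emph{Linear Algebra Appl.} 126 (1989), 39--78.

\bibitem{Sch} D.~Schmeidler. Fatou's lemma in several dimensions. \emph{Proc. Amer. Math. Soc.} 24 (1970), 300--306.

\bibitem{SZ} P.~E.~Souganidis and T.~Zariphopoulou. On the optimal portfolio problem with partial information and related mean field games with relative performance criteria. Preprint, arXiv:2605.14519, 2026.

\bibitem{T} A.~Tanana. Relative performance criteria of multiplicative form in complete markets. Preprint, arXiv:2303.07941, 2023.

\end{thebibliography}}

\end{document}
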